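# Scales Can Replace Views: What Local Contrastive Losses Reveal Beyond the Augmentation Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is usually analyzed through the augmentation graph, which records how often two views come from the same image. This graph does not determine the data: in the worst case, a dataset of $n$ images is identifiable only from $2n-1$ views per image. We ask whether the local contrastive losses of AMA-alignment, which draw both views inside a region of the embedding space, carry more information. We show that they can determine the entire dataset. If the augmentation graph has rank $r$, then two views at $n-r+2$ scales distinguish the dataset from every other data distribution, and in the worst case no smaller family of regions does. With $2k$ views at $S$ scales, the sharp condition is $kS\ge n-r+2$. For a linearly aligned and uniform encoder, the regions can be concentric caps of arbitrary distinct radii. We also prove that the excess multi-scale loss controls the distance to the true dataset, and that typical datasets are identified among datasets of their size by about $2n/r$ regions.

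## 1 Introduction

Contrastive learning (CL) trains an encoder on pairs of augmented views. The law of a positive pair is the *semantic affinity* $\mathbf K^{\mathtt{sem}}$, and standard losses depend on the data only through it [2, 3]. However, $\mathbf K^{\mathtt{sem}}$ is only a second moment of the augmentation distributions. A dataset made of tight clusters can have exactly the same affinity as an evenly spread one (Sec. 4). No change of encoder, temperature or optimizer can then tell them apart.

Huang, Li and Ding [1] recently proposed *adaptive multi-scale affinity alignment (AMA-alignment)*, which adds contrastive losses localized to spherical caps. They interpret each local loss as aligning a submatrix of $\mathbf K^{\mathtt{sem}}$. On that reading, local losses redistribute training effort but add no information. Their sampling rule does something more: it conditions each image's augmentations on the region *separately*. The normalizing constant depends on the image, so the local pair law is not a function of $\mathbf K^{\mathtt{sem}}$. This raises a question:

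> *What do local contrastive losses determine about the data, and how many scales do they need?*

**Our results and contributions.** Consider $n$ images with unknown weights and unknown augmentation distributions, and let $r$ be the rank of $\mathbf K^{\mathtt{sem}}$. We count the global loss as one scale.

- We prove that $2k$ views in $S$ suitable regions determine the dataset among all data distributions when $kS\ge n-r+2$. The regions can be chosen from $\mathbf K^{\mathtt{sem}}$ alone. For every $n$, $r$ and $k$, the bound is optimal over regions of any shape.
- We show that two-view identification survives perturbation of the regions, and that the excess multi-scale loss grows at least quadratically with the distance from the true dataset.
- For almost every dataset and almost every choice of caps, we show that $2\lceil n/(r-2)\rceil+1$ regions identify it among datasets of its size. Fewer than $2n/(r+1)$ regions do not.

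### 1.1 Other Related Works

**Mixtures from grouped samples.** The closest results concern unconditioned views. Vandermeulen and Scott [4] proved that $2n-1$ views identify a mixture among those with at most $n$ components, and that $2n$ views identify it among all finite mixtures (see also [5]). For linearly independent components the numbers are 3 and 4. All four bounds are sharp. Refinements use Kruskal rank [6] or ordinary rank; the criterion of Lovitz and Petrov [7] gives $2(n-r)+3$ views against $n$-component competitors. Two views are known to suffice under joint irreducibility [4, 8]. We obtain identification from two views with no independence or irreducibility condition. The case $S=1$ of our theorem recovers the bounds $2n$ and $4$.

**Conditioning on a region.** Conditioning each component on a set is also the rule behind mixed logit and Plackett–Luce models [10, 11]. In CL, restricting the *negatives* to a neighborhood [19] leaves the law of positive pairs unchanged.

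**Techniques.** When $r=n$ and the competitor also has $n$ images, our problem reduces to simultaneous diagonalization [12]. The general argument draws on flat extensions of moment matrices [13] and on facial reduction [14]. Rational moment problems in one variable are studied in [15, 16]. Our difficulty is that most cross terms of the natural moment matrix are not observed. The lower bound uses the classical device of placing components on a line [4, 9, 10].

## 2 Preliminaries

### 2.1 Formulation for Local Contrastive Learning

Views lie in a standard Borel space $\mathcal X$. We identify an image $\bar x$ with its augmentation distribution $p=\Pr_A(\cdot\mid\bar x)$. A *population* is any probability distribution $\nu$ over such $p$. A *dataset* is a population
$$\mu=\sum_{a=1}^n w_a\delta_{p_a}$$
with $n\ge2$ distinct atoms $p_a$ and positive weights.

Let $E=\operatorname{span}\{p_a\}$ and $r=\dim E$. The space $E$ is the range of $\mathbf K^{\mathtt{sem}}=\sum_a w_a\,p_a\otimes p_a$. The probability measures in $E$ form a compact convex set $\Delta$ of dimension $r-1$. We write $U\cong E^*$ for the space of affine functions on $\Delta$. A region is a measurable set $R\subseteq\mathcal X$, and its mass $\ell_R(p)=p(R)$ belongs to $U$.

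**Definition 1** (Local Affinity). The $2k$-view local affinity of $\nu$ on $R$ is
$$\mathbf K_\nu^{R,k}=\int \frac{(p|_R)^{\otimes 2k}}{p(R)^{2k}}\,d\nu(p),\tag{1}$$
where images with $p(R)=0$ contribute zero. We write $\mathbf K^R_\nu$ when $k=1$.

Equations (11)–(12) of [1] draw positive pairs from $\mathbf K_\mu^R$. With negatives drawn from a reference measure $\lambda$, the local loss of a similarity kernel $\kappa$ is
$$\mathcal L^R(\kappa)=-\mathbb E_{(x,x')\sim \mathbf K_\mu^R}\log\frac{\kappa(x,x')}{\int_R\kappa(x,y)\,d\lambda(y)}.\tag{2}$$
Up to a constant, this is the mean KL divergence between the normalized rows of $\mathbf K^R_\mu$ and of $\kappa$. Thus $\mathbf K_\mu^R$ is the target of local alignment.

**Remark 1.** Lemma 3.2 of [1] identifies this target with a submatrix of $\mathbf K^{\mathtt{sem}}$. The two are proportional if $p_a(R)$ does not depend on $a$. If the restrictions $p_a|_R$ are linearly independent, comparing coefficients shows that they are proportional only in that case. Our results rest on this difference.

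### 2.2 Multi-scale Regions

Call $R$ *faithful* if restriction to $R$ is injective on $E$. Then $\ell_R>0$ on $\Delta$, and the functions $p\mapsto p(B)$ with $B\subseteq R$ span $U$. For $\nu$ supported on $\Delta$, knowing $\mathbf K_\nu^{R,k}$ is therefore equivalent to knowing
$$\int F/\ell_R^{2k}\,d\nu\quad\text{for all polynomials }F\text{ on }\Delta\text{ of degree at most }2k.\tag{3}$$

**Definition 2** (Pencil). Faithful regions $R_1=\mathcal X,R_2,\dots,R_S$ form a *pencil* if, for some $h\in U$,
$$\ell_{R_s}=b_s(h-t_s)\qquad(2\le s\le S),$$
with $b_s\ne0$ and distinct reals $t_s$. The pencil is *separating* if $h(p_1),\dots,h(p_n)$ are distinct. We abbreviate $\ell_s=\ell_{R_s}$.

To realize pencils as spherical caps, we use the following condition. Theorem 3.2 does not require it.

**Assumption 1** (Linear Alignment). There are an encoder $g:\mathcal X\to\mathbb S^{d-1}$ and a probability measure $\lambda$ such that every $p\in E$ has $\lambda$-density $f_p(g(x))$ with $f_p$ affine. The law $\gamma$ of $g$ under $\lambda$ gives zero mass to every affine hyperplane.

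The first part holds when the density of $\mathbf K^{\mathtt{sem}}$ is affine in each of $g(x)$ and $g(x')$. This is exact alignment for a linear kernel, as in spectral CL [2]. The second part holds, for example, when the embedding is uniform [20].

Under Assumption 1, every region of positive $\lambda$-mass is faithful, and
$$\ell_R(p)=\lambda(R)\,f_p(m_R),\qquad m_R=\mathbb E_\lambda[g\mid R].\tag{4}$$
So a region matters only through its *centroid* $m_R$. Let $m_0=m_{\mathcal X}$, and let $\mathcal C\ni m_0$ be the interior of the convex hull of $\operatorname{supp}\gamma$. A *cap* is the preimage under $g$ of a spherical cap.

## 3 Main Results

**Overview.** The analysis has two components.

1. **Exact identification (Sec. 3.1):** we construct pencils and find the sharp number of scales.
2. **General regions (Sec. 3.2):** we treat regions near a pencil for every dataset, and almost arbitrary regions for typical datasets.

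### 3.1 Identification by Multi-scale Alignment

Separating pencils can be built once the global affinity is known.

**Proposition 3.1** (Existence of Pencils).

*(a) If the $p_a$ are non-atomic, then for every $S$ there is a randomized construction, using only $E$, of a nested pencil $R_1\supseteq\dots\supseteq R_S$ that is separating almost surely.*

*(b) Under Assumption 1, every point of $\mathcal C$ is the centroid of a cap. For every unit vector $e$ outside finitely many hyperplanes, $\mathcal X$ and any regions with centroids $m_0+\theta_se$, for distinct nonzero $\theta_s$, form a separating pencil. If $\gamma$ is uniform, caps with anchor $e$ and distinct radii in $(0,\pi)$ have such centroids.*

For finite $\mathcal X$, part (a) applies after attaching an independent uniform seed in $[0,1]$ to each view.

**Theorem 3.2** (Scales Replace Views). *Let $\mu$ have $n$ images and rank $r$, and let $R_1,\dots,R_S$ be a separating pencil. Suppose that*
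$$kS\ge n-r+2.$$
*If a population $\nu$ satisfies $\mathbf K_\nu^{R_s,k}=\mathbf K_\mu^{R_s,k}$ for all $s$, then $\nu=\mu$.*

The competitor $\nu$ may have infinitely many images. For linearly independent images, the global affinity and one local affinity already suffice.

**Theorem 3.3** (Optimality). *For all $n\ge r\ge2$ there is a dataset of size $n$ and rank $r$, satisfying Assumption 1 with $\gamma$ uniform, with the following property. Whenever $kS\le n-r+1$, its $2k$-view affinities on any $S$ regions are shared by a continuum of other datasets of size $n$.*

**Sketch of the proof of Theorem 3.2.** Take $k=1$. If $\varphi$ vanishes at the atoms of $\mu$ and $\int\varphi^2$ can be computed from the affinities, then $\varphi=0$ holds $\nu$-almost surely. The obstacle is that (3) supplies $\int ff'/\ell_s^2$ for $f,f'\in U$, but not the cross terms $\int ff'/(\ell_s\ell_u)$.

A dimension count still yields one usable relation $f=\rho(h)$, with $\rho$ rational. Substituting it into (3) reveals moments with poles of higher order. These moments yield another relation, and the process repeats. The inequality $S-1>n-r$ ensures that it never stalls. Appendix B gives the full proofs of both theorems.

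### 3.2 Stability and Typical Datasets

In this subsection $k=1$ and Assumption 1 holds. For a population $\nu$ on $\Delta$, let $\mathcal L^R(\nu)$ be the loss (2) with $\kappa$ equal to the density of $\mathbf K_\nu^R$. Fix a Euclidean norm on $E$ and define
$$\zeta(\mu,\nu)=\sup\Big\{\Big|\int F\,d(\nu-\mu)\Big|:\ \|F\|_{C^2(\Delta)}\le1\Big\}.$$

**Theorem 3.4** (Quadratic Growth). *Let $S\ge n-r+2$, and let $e$ be as in Proposition 3.1(b). For almost every $(\theta_2,\dots,\theta_S)$ with $m_0+\theta_se\in\mathcal C$, there is $\eta>0$ with the following property. If $R_1=\mathcal X$ and $\|m_{R_s}-m_0-\theta_se\|\le\eta$ for $s\ge2$, then there is $C<\infty$ such that every population $\nu$ on $\Delta$ satisfies*
$$\zeta(\mu,\nu)^2\le C\sum_{s=1}^S\big(\mathcal L^{R_s}(\nu)-\mathcal L^{R_s}(\mu)\big).$$

The datasets in Theorem 3.3 have many collinear images. Typical datasets need far fewer regions, and those regions need no special arrangement.

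**Theorem 3.5** (Typical Datasets). *Fix $E$, and let $n\ge r\ge3$. Below, "almost every" refers to Lebesgue measure on the weights, on the atoms in $\Delta$, and on the centroids in $\mathcal C$.*

*(a) Let $S=2\lceil n/(r-2)\rceil+1$ and $R_1=\mathcal X$. For almost every dataset and almost all centroids of $R_2,\dots,R_S$, no other dataset with at most $n$ images has the same local affinities.*

*(b) If $S<2n/(r+1)$, then for any $S$ regions, almost every dataset shares its local affinities with a continuum of others of size $n$.*

The threshold is therefore $(2+o(1))\,n/r$ as $r$ and $n/r$ tend to infinity. The proofs are in Appendices C and D.

### 3.3 Further Discussion

**The role of the sampling rule.** An implementation that draws a pair globally and keeps it only if both views land in $R$ observes a submatrix of $\mathbf K^{\mathtt{sem}}$, and gains no information. An intermediate rule keeps the first view if it lands in $R$ and redraws only the second. Its pair law is proportional to $\int (p|_R)^{\otimes2}/p(R)\,d\nu$. This rule also identifies the data (Appendix E).

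**Proposition 3.6** (One Redrawn View). *Under the intermediate rule, a separating pencil with $S\ge2(n-r)+3$ determines $\mu$ among all populations.*

**Limitations.** Our theorems describe the information in the losses. They do not show that the training algorithm of [1] extracts it. The constants in Theorem 3.4 depend on the dataset and the regions, and we do not bound them. We also do not know whether the worst-case count $n-r+2$ holds for almost every choice of caps.

## 4 An Illustrative Example

Let $\mathcal X=\mathbb S^2$, let $g$ be the identity, and let $\lambda$ be uniform. Give the image $u\in[-1,1]$ the augmentation density $1+ux_3$. Consider the equally weighted datasets
$$\mu:\ u\in\tfrac1{20}\{\pm9,\pm13\},\qquad \mu':\ u\in\tfrac1{20}\{\pm5,\pm15\}.$$
The first consists of two tight pairs, while the second is evenly spaced. Their means vanish and $9^2+13^2=5^2+15^2$, so their global affinities coincide.

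On the hemisphere $x_3\ge0$, a view of image $u$ has mean height $\frac23-\frac1{3(2+u)}$. Its average is about $0.4857$ under $\mu$ and $0.4850$ under $\mu'$, so this one region separates the two datasets. Here $n=4$ and $r=2$. By Theorem 3.2, the whole sphere and any three distinct proper caps around the north pole distinguish $\mu$ from every population. By the proof of Theorem 3.3, no three regions in total can do so.

## 5 Conclusion

Conditioning augmentations on a region gives a two-view loss information that is absent from the augmentation graph. In the worst case, views and scales are interchangeable: identification depends only on their product and on $n-r$. This gives a statistical reason to use multi-scale objectives, in addition to the optimization reasons that motivated them.

## A Construction of Pencils (Proof of Proposition 3.1)

Fix sets $B_1,\dots,B_r$ such that the functionals $p\mapsto p(B_i)$ form a basis of $E^*$.

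**(a)** To each cell $A$ of the partition generated by the $B_i$, assign an independent uniform number $\phi_A\in[0,1]$. Put $h(p)=\sum_A\phi_A\,p(A)$. Distinct atoms differ on some cell, so $h$ separates them almost surely.

Fix $0=\theta_1<\dots<\theta_S<1$. Lyapunov's theorem [21] states that a finite non-atomic $\mathbb R^n$-valued measure has convex range. Applying it repeatedly inside each cell gives sets $A=A_1\supseteq\dots\supseteq A_S$ with
$$p(A_s)=(1-\theta_s\phi_A)\,p(A)\qquad\text{for all }p\in E.$$
Let $R_s=\bigcup_A A_s$. Then $\ell_s=1-\theta_sh$. The restriction $p|_{R_s}$ determines every $p(A)$, so $R_s$ is faithful.

**(b)** The first claim is familiar from zonoid trimming [17]; we include a proof. For $m\in\mathcal C$, let
$$\Psi(y)=\int\big(1+\langle y,z-m\rangle\big)_+\,d\gamma(z).$$
This convex function is coercive because $m$ is interior, and differentiable because hyperplanes are null. At a minimizer $y$, the integral of $z-m$ over $\{z:1+\langle y,z-m\rangle>0\}$ vanishes. This set is an open half-space or all of $\mathbb R^d$, and it contains $m$. Hence it has positive mass and cuts out a cap with centroid $m$.

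Since $f_p(m_0)=1$ on $\Delta$, equation (4) gives
$$\ell_s=\lambda(R_s)(1+\theta_sh),\qquad h(p)=\langle\nabla f_p,e\rangle.$$
The gradients $\nabla f_{p_a}$ are distinct, so $h$ separates the atoms unless $e$ is orthogonal to one of their differences. For uniform $\gamma$, the cap with anchor $e$ and radius $\iota$ has centroid $\theta(\iota)e$, where $\theta$ is positive and strictly decreasing on $(0,\pi)$. ∎

## B Theoretical Analysis of Identification

**Overview of the analysis.** We first prove an algebraic lemma about linear functionals. Applied to $\nu-\mu$, it gives Theorem 3.2. Applied to a normalized limit of such differences, it gives Theorem 3.4.

### B.1 Setup

Fix a separating pencil. Put $v=2k$ and $t_1=\infty$. Let
$$\xi_1=h,\qquad \xi_s=(h-t_s)^{-1}\quad(s\ge2).$$
Let $\mathcal R$ be the algebra of functions on $\Delta$ generated by $1$ and the $\xi_s$. Let $\mathcal A$ be the algebra generated by $\mathcal R$ and $U$. Since $h(\Delta)$ is a nondegenerate interval, we identify $\mathcal R$ with the rational functions of one variable whose poles lie in $\{t_1,\dots,t_S\}$.

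For $\alpha\in\mathbb N^S$, define
$$L(\alpha)=\operatorname{span}\{1,\ \xi_s^i:\ 1\le s\le S,\ 1\le i\le\alpha_s\}.$$
By partial fractions, these are the elements of $\mathcal R$ with pole order at most $\alpha_s$ at each $t_s$. Hence $\dim L(\alpha)=1+|\alpha|$ and $L(\alpha)L(\alpha')\subseteq L(\alpha+\alpha')$. Write $\mathbf 1=(1,\dots,1)$ and $\boldsymbol\delta=(\delta_s)_s=(1,0,\dots,0)$.

Let $V=\sum_s\{F/\ell_s^v:\deg F\le v\}$ be the space of functions observed through (3). Counting degrees gives
$$U\xi_s^i\subseteq V\quad\text{for }0\le i\le v-\delta_s,\tag{5}$$
$$UU\xi_s^i\subseteq V\quad\text{for }2-2\delta_s\le i\le v-2\delta_s.\tag{6}$$
In particular, $UU\subseteq V$.

### B.2 Propagation of Relations

**Lemma B.1.** *Let $kS\ge n-r+2$. Let $\Lambda$ be a linear functional on $\mathcal A$ that vanishes on $V$ and has the following property.*

> **(P)** *If $\varphi\in\mathcal A$ vanishes at the atoms, $\Lambda(\varphi^2)=0$, and $\Lambda(\varphi\psi)=0$ for all $\psi\in U+L(k\mathbf 1)$, then $\Lambda(\varphi\mathcal A)=0$.*

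*Then $\Lambda=0$.*

*Proof.* The set $N=\{\varphi:\Lambda(\varphi\mathcal A)=0\}$ is an ideal. Call $\alpha\in\mathbb N^S$ *good* if:

- **(G1)** some $\rho\in\mathcal R\cap(U+N)$ has pole order exactly $\alpha_s+\delta_s$ at every $t_s$, where order zero means no pole;
- **(G2)** $\Lambda$ vanishes on $U\cdot L(\alpha+v\mathbf 1-\boldsymbol\delta)$.

The index $\alpha=0$ is good, by (5) and the choice $\rho=h$. Given a good $\alpha$, we construct a larger one.

*Step 1: $\Lambda$ vanishes on $L(2\alpha+v\mathbf 1)$.* It vanishes on $L(\alpha+v\mathbf 1-\boldsymbol\delta)$ by (G2), since $1\in U$. Fix $s$ and $j$ with
$$\alpha_s+v-\delta_s<j\le2\alpha_s+v.$$
Such a $j$ exists only if $\rho$ has a pole at $t_s$. Put $i=j-\alpha_s-\delta_s$. Then $1\le i\le\alpha_s+v-\delta_s$, so (G1) and (G2) give $\Lambda(\rho\xi_s^i)=0$.

The function $\rho\xi_s^i$ has pole order exactly $j$ at $t_s$. At every other $t_u$ its order is at most $\alpha_u+\delta_u\le\alpha_u+v-\delta_u$. Partial fractions and induction on $j$ give $\Lambda(\xi_s^j)=0$.

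*Step 2: a complete Gram matrix.* Let $W=U+L(\alpha+k\mathbf 1)$. The functional $\Lambda$ vanishes on $UU$ by (6), on $U\cdot L(\alpha+k\mathbf 1)$ by (G2), and on products of two elements of $L(\alpha+k\mathbf 1)$ by Step 1. Thus $\Lambda(WW)=0$. Property (P) now gives:
$$\text{every element of }W\text{ that vanishes at the atoms lies in }N.\tag{7}$$

*Step 3: a new relation.* Evaluation at the atoms maps $U$ onto a subspace of $\mathbb R^n$ of codimension $n-r$. A complement of $L(\alpha+\boldsymbol\delta)$ in $L(\alpha+k\mathbf 1)$ has dimension $kS-1>n-r$. Hence some
$$\sigma\in L(\alpha+k\mathbf 1)\setminus L(\alpha+\boldsymbol\delta)$$
agrees at the atoms with an element of $U$. By (7), $\sigma\in U+N$.

*Step 4: new moments.* Define $\alpha'$ by letting $\alpha'_s+\delta_s$ be the larger of the pole orders of $\rho$ and $\sigma$ at $t_s$. Then
$$\alpha\le\alpha'\le\alpha+k\mathbf 1-\boldsymbol\delta,\qquad\alpha'\ne\alpha.$$
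For all but finitely many scalars $c$, the function $\rho'=\sigma+c\rho$ witnesses (G1) for $\alpha'$.

For (G2), fix $s$ and $j$ with $\alpha_s+v-\delta_s<j\le\alpha_s'+v-\delta_s$. Then $\rho'$ has a pole at $t_s$. The exponent $i=j-\alpha_s'-\delta_s$ satisfies
$$k+1-\delta_s\le i\le v-2\delta_s.$$
So (6) applies, and $\rho'\in U+N$ gives $\Lambda(U\rho'\xi_s^i)=0$. The function $\rho'\xi_s^i$ has pole order exactly $j$ at $t_s$. At every other $t_u$ its order is at most $\alpha_u+k\le\alpha_u+v-\delta_u$. Induction on $j$ gives $\Lambda(U\xi_s^j)=0$. Thus $\alpha'$ is good.

*Step 5: conclusion.* Iterating, we reach a good $\alpha$ with $|\alpha|\ge n$. The space $L=L(\alpha+k\mathbf 1)$ consists of all $P(h)/D(h)$ with $\deg P\le|\alpha|+kS$, for a fixed denominator $D$ that does not vanish on $h(\Delta)$. Since $h$ separates the atoms, $L$ interpolates arbitrary values at them. It also contains $Q/D$, where $Q=\prod_a(h-h(p_a))$.

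By (7), $U\subseteq L+N$ and $Q\in N$. The first inclusion gives $\mathcal A=\mathcal R+N$. An element of $\mathcal R$ that vanishes at the atoms is a multiple of $Q$ in $\mathcal R$, so $\mathcal R\subseteq L+N$. Therefore $\mathcal A=L+N$, and $\Lambda$ vanishes on both summands. ∎

### B.3 Proof of Theorem 3.2

We first show that $\nu$ is supported on $\Delta$. Taking marginals on $R_1=\mathcal X$ gives $\mathbf K^{\mathcal X}_\nu=\mathbf K^{\mathcal X}_\mu$. Let $q_1,\dots,q_r\in E$ be the basis dual to the sets $B_i$ of Appendix A. For each measurable $B$, the integral
$$\int\Big(p(B)-\sum_i p(B_i)\,q_i(B)\Big)^2d\nu(p)$$
depends only on $\mathbf K_\nu^{\mathcal X}$. It vanishes for $\mu$, and hence for $\nu$. Letting $B$ range over a countable generating algebra shows that $p\in E$ for $\nu$-almost every $p$.

Now put $\Lambda(\varphi)=\int\varphi\,d(\nu-\mu)$. By (3), $\Lambda$ vanishes on $V$. If $\varphi$ vanishes at the atoms and $\Lambda(\varphi^2)=0$, then $\varphi=0$ almost everywhere for $\mu+\nu$. So (P) holds. By Lemma B.1, $\mu$ and $\nu$ have the same polynomial moments on the compact set $\Delta$, and therefore coincide. ∎

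### B.4 Proof of Theorem 3.3

Let $\mathcal X=\mathbb S^{r-1}$, let $g$ be the identity, and let $\lambda$ be uniform. For $\|u\|<1$, put $p_u=(1+\langle u,x\rangle)\lambda$.

Let $m=n-r+2$. Choose distinct points $u_1,\dots,u_m$ on a line, and $r-2$ further points, so that the affine span has dimension $r-1$. Translate and rescale them so that $\sum_au_a=0$ and $\|u_a\|<1$. With equal weights, this dataset has rank $r$ and marginal $\lambda$.

Fix $S$ regions with $kS\le m-1$. Null regions carry no information and can be discarded. Parametrize the line affinely by $y$, and let $D(y)=\prod_s\ell_s(y)^{2k}$. On this line, the integrand of (1), evaluated on any measurable set, has the form $P(y)/D(y)$ with
$$\deg P\le2kS\le2m-2.$$
The constant $1$ has the same form. Hence the first $m$ images affect the affinities and the total weight only through $M_0,\dots,M_{2m-2}$, where
$$M_j=\sum_{a\le m}\tilde w_a\,y_a^j,\qquad \tilde w_a=w_a/D(y_a).$$

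The Jacobian of $(\tilde w,y)\mapsto(M_0,\dots,M_{2m-1})$ is a confluent Vandermonde matrix with nonzero column scalings, so it is invertible. By the inverse function theorem, we can vary $M_{2m-1}$ while fixing the other moments. This gives a curve of distinct datasets with the same affinities. ∎

## C Stability (Proof of Theorem 3.4)

Normalize $\ell_s=1+\theta_sh$. Evaluated at the atoms, the functions $(1+\theta h)^{-1}$ span $\mathbb R^n$ as $\theta$ ranges over any interval, by the Cauchy determinant formula. Some $n-r$ of them therefore complete the image of $U$ to $\mathbb R^n$. The corresponding determinant is a nonzero rational function of the $\theta_s$. So, for almost every choice,
$$U+L(\mathbf 1)\text{ interpolates arbitrary values at the atoms.}\tag{8}$$
Fix such a choice and a basis $(u_i)$ of $U$. Define
$$\|\nu-\mu\|_V=\max_{s,i,j}\Big|\int u_iu_j/\ell_s^2\,d(\nu-\mu)\Big|.$$
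All constants below are independent of $\nu$.

*Step 1: finitely many polynomials control $\zeta$.* Let $F_1,\dots,F_{nr}$ be polynomials dual to the values and first derivatives at the atoms, and let $F_0=\prod_a\|p-p_a\|^2$. If $\|F\|_{C^2}\le1$, Taylor's theorem gives bounded coefficients $c_j$ with
$$\Big|F-\sum_{j\ge1}c_jF_j\Big|\le C\min_a\|p-p_a\|^2\le C'F_0\quad\text{on }\Delta.$$
Since $F_0\ge0$ and $\int F_0\,d\mu=0$, it follows that
$$\zeta(\mu,\nu)\le C\max_{j\ge0}\Big|\int F_j\,d(\nu-\mu)\Big|.\tag{9}$$

*Step 2: $\zeta(\mu,\nu)\le C\|\nu-\mu\|_V$.* Suppose not. Then there are $\nu_i\neq\mu$ such that the functionals $\Lambda_i=(\nu_i-\mu)/\zeta(\mu,\nu_i)$ tend to zero on $V$. They are bounded on each element of $\mathcal A$, which has countable dimension. A subsequence therefore converges pointwise to a functional $\Lambda$. It vanishes on $V$, and it is nonzero by (9).

Let $I\subset\mathcal A$ be the ideal of functions vanishing at the atoms. We have $\Lambda(\varphi^2)\ge0$ for $\varphi\in I$, because this holds for every $\Lambda_i$. By Cauchy–Schwarz, $\varphi\in I$ and $\Lambda(\varphi^2)=0$ imply $\Lambda(\varphi I)=0$. By (8), $\mathcal A=I+U+L(\mathbf 1)$, so (P) holds. Lemma B.1 gives $\Lambda=0$, a contradiction.

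*Step 3: perturbing the regions.* By (4), moving the centroids by at most $\eta$ changes each normalized function $u_iu_j/\ell_s^2$ by $O(\eta)$ in $C^2(\Delta)$. This changes $\|\nu-\mu\|_V$ by $O(\eta)\,\zeta(\mu,\nu)$. For small $\eta$, the bound of Step 2 therefore persists with $2C$ in place of $C$.

*Step 4: from losses to moments.* Fix one region $R$, and let $\varepsilon=\mathcal L^R(\nu)-\mathcal L^R(\mu)$. Write $\pi_\nu$ for the marginal of $\mathbf K_\nu^R$ and $P_\nu$ for its transition kernel. By symmetry, $\pi_\nu P_\nu=\pi_\nu$. By Pinsker's and Jensen's inequalities,
$$\int\|P_\nu(x,\cdot)-P_\mu(x,\cdot)\|_1\,d\pi_\mu(x)\le\sqrt{2\varepsilon}.$$
Every $p\in\Delta$ is a linear combination of the $p_a$ with bounded coefficients, and $\ell_R$ is bounded below on $\Delta$. Hence $\pi_\nu\le C\pi_\mu$, and
$$\|(\pi_\nu-\pi_\mu)(\mathrm{Id}-P_\mu)\|_1=\|\pi_\nu(P_\nu-P_\mu)\|_1\le C\sqrt\varepsilon.$$

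By Assumption 1, $P_\mu$ has an almost everywhere positive density. It therefore strictly decreases the norm of every nonzero element of $E|_R$ with total mass zero. So $\mathrm{Id}-P_\mu$ is injective on this finite-dimensional space. It follows that $\|\pi_\nu-\pi_\mu\|_1\le C\sqrt\varepsilon$, and then $\|\mathbf K_\nu^R-\mathbf K_\mu^R\|_1\le C\sqrt\varepsilon$.

By faithfulness, each moment $\int u_iu_j/\ell_R^2\,d\nu$ is a fixed linear combination of masses of rectangles under $\mathbf K^R_\nu$. Applying this bound to every region and using Step 3 proves the theorem. ∎

## D Typical Datasets (Proof of Theorem 3.5)

For linear forms $\ell_s\in E^*$, regard $V=\sum_s\operatorname{Sym}^2(E^*)/\ell_s^2$ as a space of rational functions on the projective space of $E$. The *jet* of a function at a point consists of its value and its $r-1$ first derivatives.

**Lemma D.1.** *If $r\ge3$ and $n\le b(r-2)$, there are $2b$ forms, and $n$ points off their zero sets, at which $V$ attains arbitrary jets.*

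*Proof.* We may assume $n=b(r-2)$. Choose $2b$ forms in general position and split them into $b$ pairs. We assign $r-2$ points to each pair.

*One pair.* For a pair $(\ell,\ell')$, choose a basis of $\ker\ell\cap\ker\ell'$ such that none of the other forms vanishes at any basis vector. Extend it to coordinates $(\ell,\ell',y_1,\dots,y_{r-2})$ in which these vectors are $(0,0,e_i)$. Let $q_i=(1,i,e_i)$. In the chart $\ell=1$, write $\beta=\ell'$. The following $r(r-2)$ functions belong to $V$:
$$y_i,\quad y_i\beta,\quad y_i^2\quad(1\le i\le r-2),\qquad\quad y_iy_j,\quad y_iy_j/\beta^2\quad(i<j).\tag{10}$$

Their jet matrix at the $q_i$ is block triangular, with the following diagonal blocks.

- The value, $\partial_\beta$ and $\partial_{y_i}$ at $q_i$ vanish on every function in (10) except $y_i$, $y_i\beta$ and $y_i^2$. On these they give the independent vectors $(1,0,1)$, $(i,1,i)$ and $(1,0,2)$.
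- Among the mixed products, $\partial_{y_j}$ at $q_i$ and $\partial_{y_i}$ at $q_j$ detect only $y_iy_j$ and $y_iy_j/\beta^2$. On these they give the independent vectors $(1,1)$ and $(i^{-2},j^{-2})$.

So the jet matrix is invertible.

*All pairs.* For each pair, let $T_\varepsilon(\ell,\ell',y)=(\varepsilon\ell,\varepsilon\ell',y)$. Use the points $T_\varepsilon q_i$, and record the jet of $F$ there as the jet of $F\circ T_\varepsilon$ at $q_i$. Use the test functions $G\circ T_\varepsilon^{-1}$ with $G$ in (10). Each equals $\varepsilon G$ or $\varepsilon^2G$.

The diagonal block belonging to each pair is the invertible matrix above. The points of every other pair converge to points where $\ell\ell'\neq0$, so the off-diagonal blocks are $O(\varepsilon)$. The full matrix is therefore invertible for small $\varepsilon>0$. ∎

**Proof of (a).** Let $b=\lceil n/(r-2)\rceil$. As in Appendix B.3, every competitor is supported on $\Delta$. Consider
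$$\Phi(w,p)=\Big(\sum_aw_a\,\frac{p_a\otimes p_a}{\ell_s(p_a)^2}\Big)_{s\le2b},$$
where $w\in\mathbb R^n$ and the $p_a$ range over the affine hull of $\Delta$, off the poles. The domain has dimension $nr$. When all weights are nonzero, $D\Phi$ is injective exactly when $V$ attains arbitrary jets at the $p_a$.

After a linear change of coordinates in Lemma D.1, we may take $\ell_1$ to be total mass. Thus some $nr\times nr$ minor of $D\Phi$ is a nonzero rational function of $(w,p,\ell_2,\dots,\ell_{2b})$, homogeneous in each $\ell_s$. Scalar multiples of the forms $p\mapsto f_p(m)$, $m\in\mathcal C$, contain an open subset of $E^*$. So, for almost all centroids, the critical set $Z$ of $\Phi$ has dimension less than $nr$.

The map $\Phi$ is semialgebraic, and its restriction to the complement of $Z$ has finite fibers. Hence $\Phi^{-1}(\Phi(Z))$ also has dimension less than $nr$. This set is invariant under scaling of $w$, so it meets $\{\sum_aw_a=1\}$ in a null set. Outside it, the whole fiber of $\Phi$ is finite. This accounts for competitors with fewer images as well, by padding with zero weights.

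One more generic measurement removes the finitely many competitors, as in [18]. For each competitor $\nu\ne\mu$, the rational map
$$\ell\mapsto\int \frac{p\otimes p}{\ell(p)^2}\,d(\nu-\mu)$$
is not identically zero, because distinct atoms of $\nu-\mu$ give poles along distinct hyperplanes. So almost every last centroid distinguishes $\nu$ from $\mu$. All sets involved are measurable, and Fubini's theorem completes the proof.

**Proof of (b).** The affinities and the total weight factor through an analytic map into a space of dimension at most $Sr(r+1)/2<nr$. Its rank is locally constant outside a null set that is invariant under scaling of the weights. By the constant rank theorem, its fiber through almost every dataset has positive dimension. ∎

## E One Redrawn View (Proof of Proposition 3.6)

Let $c=n-r$, and let $\nu$ have the same pair laws as $\mu$. As in Appendix B.3, $\nu$ is supported on $\Delta$. The global marginal determines each normalizing constant $\int\ell_s\,d\nu$. Hence $\mu$ and $\nu$ agree on $UU/\ell_s$ for every $s$.

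Put $\Pi=\prod_{s\ge2}\ell_s>0$ and $W_j=\operatorname{span}\{fh^i:f\in U,\ i\le j\}$. Since $\deg\Pi\ge2c+2$, partial fractions show that $\mu$ and $\nu$ agree on $W_{c+1}W_{c+1}/\Pi$. Consequently, every element of $W_{c+1}$ that vanishes at the atoms vanishes $\nu$-almost surely.

The images of the $W_j$ in $\mathbb R^n$ grow strictly until they become invariant under multiplication by $h$. An invariant subspace containing $1$ is all of $\mathbb R^n$, since $h$ separates the atoms. So $W_c$ interpolates arbitrary values. It follows that $hW_c\subseteq W_c$ modulo $(\mu+\nu)$-null functions, and that every polynomial in $h$ lies in $W_c$ in the same sense.

For $f\in U$, let $P_f$ be a polynomial with $P_f(h)=f$ at the atoms. Then $\prod_a(h-h(p_a))$ and all the functions $f-P_f(h)$ vanish $\nu$-almost surely. Thus $\nu$ is supported on the atoms of $\mu$. The weights agree because the two measures agree on $W_c/\Pi$. ∎
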